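# Primal-dual algorithms with non-crossing extrapolation: optimal stepsizes for monotone inclusions and larger stepsizes for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized asymmetric forward-backward-adjoint algorithm (G-AFBA) of Bai, Chen, Yu and Zhang relaxes the stepsize condition of the primal-dual hybrid gradient method to $1/(\tau\sigma)>0.7182\|K\|^2$. It uses crossing steps, which correct each variable by increments of the other one. We ask what can be achieved without crossing, when each variable is extrapolated along its own iterates with fixed weights, finite memory and no relaxation.

For monotone inclusions, weights that converge on every problem exist if and only if $1/(\tau\sigma)>(\pi^2/16)\|K\|^2$, and it is enough to extrapolate one variable. With $m$ past increments, the best constant compatible with Fejér monotonicity, in a norm independent of the objective functions, is $\frac{(m+1)^2}{4}\tan^2\frac{\pi}{2(m+1)}$. The optimal weights are explicit, and $m=3$ already improves on the constant of G-AFBA with half of its matrix-vector products.

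For convex-concave problems more is possible. Four explicit weights give convergence whenever $\tau\sigma\|K\|^2\le 3$, and longer memories reach $3.26$, with an $\mathcal O(1/T)$ ergodic rate. The supremum in this case, which we do not determine, is less than $4$.

**Keywords:** Saddle-point problem, monotone inclusion, primal-dual algorithm, extrapolation, optimal stepsize

**AMS subject classifications.** 47H05, 65K10, 65Y20, 90C25

## 1 Introduction

We are concerned with the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{1.1}$$

in which $\mathcal X,\mathcal Y$ are Euclidean spaces, $K$ is linear, and $f,g$ are closed proper convex functions. Its optimality system is the case $A=\partial f$, $B=\partial g$ of the inclusion

$$0\in Ax+K^\top y,\qquad 0\in By-Kx,\tag{1.2}$$

where $A$ and $B$ are maximal monotone. We always assume that the solution set $\Omega^*$ is nonempty.

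### 1.1 Notation

We write $u=(x,y)\in\Omega:=\mathcal X\times\mathcal Y$, $L=\|K\|^2$ and $J_A=(I+A)^{-1}$. The open unit disc is $\mathbb D$ and its boundary is $\mathbb T$. Means over $\mathbb T$ refer to normalized arc length. Complexified inner products are linear in the first argument. Applied to a sequence, $\zeta$ denotes the delay $(\zeta u)^k=u^{k-1}$, so a power series in $\zeta$ acts by convolution. The letter $c$ denotes constants that may change from line to line.

### 1.2 Related work

Adding an extrapolation to the Arrow-Hurwicz method [1], Chambolle and Pock [4] obtained

$$\begin{cases}x^{k+1}=\operatorname{prox}_{\tau f}(x^k-\tau K^\top y^k),\\ y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K[x^{k+1}+\alpha(x^{k+1}-x^k)]\big).\end{cases}\tag{1.3}$$

For $\alpha=1$ they proved convergence when $\tau\sigma L<1$, a result extended to (1.2) in [20]. The sharp range for (1.1) is $\tau\sigma L<4/3$ [11, 13]. More generally, it is $\tau\sigma L<4/(1+2\alpha)$ for $\alpha>1/2$ [3], and a sufficient condition for $0<\alpha\le1/2$ was given in [18]. All these ranges lie below $2$. A symmetric treatment of the two variables is studied in [12].

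Another approach corrects one variable by the increment of the other. He et al. [8] did this on the dual side and reached $1/(\tau\sigma)>0.75L$. Bai, Chen, Yu and Zhang [2] did it on both sides:

$$\text{(G-AFBA)}\quad\begin{cases}\bar x^{k+1}=\operatorname{prox}_{\tau f}(x^k-\tau K^\top y^k),\\ \bar y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K[\bar x^{k+1}+\alpha(\bar x^{k+1}-x^k)]\big),\\ x^{k+1}=\bar x^{k+1}-(1-\alpha)\mu\tau K^\top(\bar y^{k+1}-y^k),\\ y^{k+1}=\bar y^{k+1}+(1-\alpha)(1-\mu)\sigma K(\bar x^{k+1}-x^k).\end{cases}\tag{1.4}$$

For $(\alpha,\mu)=(1/3,1/2)$ they proved convergence when $1/(\tau\sigma)>\frac{3+2\sqrt3}{9}L\approx0.7182L$. Their proof is a Fejér inequality in a norm that does not depend on $f$ and $g$. One iteration uses four products with $K$ or $K^\top$.

One may also move the proximal centres by relaxation or by convex combinations [5, 6, 15]. This changes the meaning of $\tau$ and $\sigma$: with enough under-relaxation they can be arbitrarily large [15]. Such methods are outside the class studied here.

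### 1.3 The algorithm and contribution

In [2] the two crossing steps are contrasted with the traditional correction of a variable along its own iterates. This raises a question: how far can the traditional correction go, if it is applied to both variables and may use any number of past iterates? We therefore study the following method with memory $m$:

$$\text{(M-PDHG)}\quad\begin{cases}\hat y^k=y^k+\sum_{j=1}^m b_j\,(y^{k+1-j}-y^{k-j}),\\ x^{k+1}=J_{\tau A}(x^k-\tau K^\top\hat y^k),\\ \hat x^{k+1}=x^{k+1}+\sum_{j=1}^m a_j\,(x^{k+2-j}-x^{k+1-j}),\\ y^{k+1}=J_{\sigma B}(y^k+\sigma K\hat x^{k+1}).\end{cases}\tag{1.5}$$

The starting values $u^{-m},\dots,u^0$ are arbitrary. The real weights $a_j,b_j$ may depend on $\tau\sigma L$, but not otherwise on the problem. Every fixed affine combination of the last $m+1$ iterates has the form used in (1.5). One iteration needs one product with $K$ and one with $K^\top$.

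Put $N=m+1$ and $h=\pi/(2N)$. Our main choice of weights is

$$a_j=b_j=\frac{\tan h}{2}(\beta_j-\beta_{j+1}),\qquad \beta_j=\Big(1-\frac{2j-1}{2N}\Big)\cot\big((2j-1)h\big),\tag{1.6}$$

and the corresponding stepsize condition is

$$\frac1{\tau\sigma}>\iota_mL,\qquad \iota_m=\frac{(m+1)^2}{4}\tan^2\frac{\pi}{2(m+1)}.\tag{1.7}$$

For $m=2$ the weights are $(5/12,1/12)$, and for $m=3$ they are about $(0.3839,0.0858,0.0303)$. As $m\to\infty$, we have $a_j\to1/(4j^2-1)$ and $\iota_m\downarrow\pi^2/16$. Our results are as follows; see also Table 1.

(I) **Crossing is not needed to improve on 0.7182.** Under (1.6)-(1.7), M-PDHG is Fejér monotone, converges on every problem (1.2), and has sublinear rates (Theorems 3.1 and 3.2). The constants $\iota_1,\dots,\iota_5$ are $1$, $0.75$, $0.6863$, $0.6598$, $0.6462$.

(II) **Optimality.** No weights of memory $m$ are Fejér monotone on (1.1), in a norm independent of $f$ and $g$, with a constant below $\iota_m$ (Theorem 3.3). Whatever the memory, weights that converge on every problem (1.2) exist if and only if $\tau\sigma L<16/\pi^2$ (Theorem 3.4).

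(III) **One side is enough for monotone inclusions.** The whole range $\tau\sigma L<16/\pi^2$ can be covered with $b_j=0$ (Theorem 5.1).

(IV) **Convexity allows larger stepsizes.** For (1.1), the weights $(5,-3,-1,-1)/128$ converge whenever $\tau\sigma L\le3$, and longer memories cover $\tau\sigma L<3.26$ (Theorem 5.2). The supremum over all weights is less than $4$ (Theorem 5.3). Its exact value remains open.

| Method | Products | Constant $\iota$ in $1/(\tau\sigma)>\iota L$ | Problem |
|---|---|---|---|
| (1.3), $\alpha=1$ [11, 13] | 2 | $0.75$ | (1.1) |
| G-AFBA [2] | 4 | $0.7182$ | (1.1) |
| (1.3), $\alpha\downarrow1/2$ [3] | 2 | $\to0.5$ | (1.1) |
| M-PDHG, (1.6), $m=3$ | 2 | $0.6863$ | (1.1), (1.2) |
| M-PDHG, (1.6), $m\to\infty$ | 2 | $\to\pi^2/16\approx0.6169$ | (1.1), (1.2) |
| M-PDHG, Theorem 5.2(i) | 2 | $1/3$ | (1.1) |
| M-PDHG, Theorem 5.2(ii) | 2 | $\to0.3066$ | (1.1) |

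Table 1: Sufficient stepsize conditions.

Several of our tools are classical. The norm in Lemma 3.1 is Willems' required supply [21]. The filters in Section 5 are multipliers in the sense of [22, 23], whose use in optimization goes back to [10]. Extremal polynomials like the one in Proposition 2.1 are well known in Fourier analysis [14, 19]. Complex analysis has produced barriers for other classes of multistep methods [9, 17], and rotating counterexamples appear in [7, 16].

### 1.4 Organization of the paper

Section 2 rewrites M-PDHG as a convolution and studies the weights (1.6). Section 3 proves convergence, rates and optimality. Section 4 compares the method with (1.3) and (1.4). Section 5 treats one-sided extrapolation and the convex case.

## 2 Preliminaries

### 2.1 Reformulation of the iteration

Measuring $x$ in units of $\sqrt\tau$ and $y$ in units of $\sqrt\sigma$, we assume in all proofs that

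$$\tau=\sigma=1,\qquad \|K\|=s,$$

where $s$ is the original value of $\sqrt{\tau\sigma L}$. Define

$$P(\zeta)=1+(1-\zeta)\sum_{j=1}^ma_j\zeta^{j-1},\qquad Q(\zeta)=1+(1-\zeta)\sum_{j=1}^mb_j\zeta^{j-1},$$

$$Z(\zeta)=\begin{bmatrix}(1-\zeta)I&\zeta Q(\zeta)K^\top\\-P(\zeta)K&(1-\zeta)I\end{bmatrix}.$$

Any two real polynomials with $P(1)=Q(1)=1$ arise in this way. Since $\hat x=Px$ and $\hat y=Qy$, the iteration (1.5) is equivalent to

$$w^k=(\xi^k,\eta^k):=-(Zu)^k\in Ax^k\times By^k,\qquad k\ge1.\tag{2.1}$$

Let $\mathcal J(u)=Z(1)u=(K^\top y,-Kx)$. For a fixed $u\in\Omega$, the sequence $e^k=u^k-u$ satisfies

$$(Ze)^k=-\big(w^k+\mathcal J(u)\big),\qquad k\ge1.\tag{2.2}$$

Monotonicity gives

$$\langle w^k+\mathcal J(u),u^k-u\rangle\ge0\quad\text{if }u\in\Omega^*.\tag{2.3}$$

For (1.1), the left-hand side of (2.3) is at least $\mathcal L(x^k,y)-\mathcal L(x,y^k)$ for every $u\in\operatorname{dom}f\times\operatorname{dom}g$.

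We write $\mathbf u^k=(u^{k-m},\dots,u^k)$, and $\mathbf u=(u,\dots,u)$ for a single point $u$. Because $Z(\zeta)-Z(1)$ is divisible by $1-\zeta$,

$$\|w^k+\mathcal J(u^k)\|\le c\,\|\mathbf u^k-\mathbf u^{k-1}\|.\tag{2.4}$$

The graphs of $A$ and $B$ are closed. Hence, if $u^k-u^{k-1}\to0$, every cluster point of $\{u^k\}$ lies in $\Omega^*$.

### 2.2 Some polynomials and properties

On $\mathbb T$ we have the identity

$$\zeta Q-\overline P=(\zeta-1)C,\qquad C(\zeta):=1-\sum_{j=1}^m\big(b_j\zeta^j+a_j\zeta^{-j}\big).\tag{2.5}$$

Thus, for $\zeta\in\mathbb T$ and complex $u$,

$$\operatorname{Re}\langle Z(\zeta)u,u\rangle=\tfrac12|1-\zeta|^2\|u\|^2+\operatorname{Re}\big[(\zeta-1)C\,\langle y,Kx\rangle\big].\tag{2.6}$$

The next lemma turns lower bounds on such forms into inequalities for sequences.

**Lemma 2.1** *Let $Y(\zeta)$ be a power series with real operator coefficients that converges near $\overline{\mathbb D}$. Suppose that $\operatorname{Re}\langle Y(\zeta)u,u\rangle\ge\delta|1-\zeta|^{2p}\|u\|^2$ on $\mathbb T$, where $\delta>0$ and $p\in\{1,2\}$. If $e^k=0$ for all sufficiently negative $k$, then for every $T$,*

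$$\sum_{k\le T}\langle(Ye)^k,e^k\rangle\ge\delta\Big(\|e^T\|^2+\sum_{k\le T}\big\|((1-\zeta)^pe)^k\big\|^2\Big).$$

Proof. Replacing $e^k$ by $0$ for $k>T$ does not change the left-hand side, which then equals the sum over all $k$. By Parseval's identity this sum is at least $\delta\sum_k\|((1-\zeta)^pe)^k\|^2$. The term with $k=T+p$ is $\delta\|e^T\|^2$. □

By (2.6), we should look for weights with $s|C|\le|1-\zeta|$. Put

$$s_m=\iota_m^{-1/2}=\frac2N\cot h.$$

This is the average of $|1-\zeta|$ over the $N$-th roots of unity. It tends to $4/\pi$, the mean of $|1-\zeta|$ over $\mathbb T$.

**Proposition 2.1** *The weights (1.6), with $a_{m+1}:=0$, have the following properties.*

*(i) The differences $a_j-a_{j+1}$, $1\le j\le m$, are positive and nonincreasing, and $\sum_ja_j=1/2$.*

*(ii) $0\le s_mC(\zeta)\le|1-\zeta|$ on $\mathbb T$.*

Proof. (i) The function $\chi(t)=1-t\cot t$ is an even power series with positive coefficients on $|t|<\pi$. For $1\le j\le N$,

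$$a_j=\frac{\tan h}{2\pi}\big[\chi(t_j+h)-\chi(t_j-h)\big],\qquad t_j=2(N-j)h.$$

The bracket is an odd power series in $t_j$ with positive coefficients. It is therefore increasing and convex for $t_j\ge0$, which gives the first claim. The second follows from $\beta_1-\beta_N=\cot h$.

(ii) By (i), $C(e^{2i\theta})=2\sum_ja_j(1-\cos2j\theta)\ge0$. Summation by parts gives

$$s_mC(e^{2i\theta})=2\psi(\theta)\sin\theta,\qquad \psi(\theta)=\frac2N\sum_{j=1}^{N}(\beta_j-\beta_N)\sin(2j-1)\theta.$$

It remains to show that $\psi\le1$ on $[0,\pi]$.

Consider the nodes $\theta_l=2lh$, $1\le l\le N-1$, and let $n$ run over the odd integers in $[1,2N-1]$. The function $\sum_n\sin n\theta=\sin^2(N\theta)/\sin\theta$ has a double zero at each node. So $\beta_N$ may be dropped when we compute $\psi(\theta_l)$ and $\psi'(\theta_l)$. Pairing $n$ with $2N-n$, we obtain

$$\psi'(\theta_l)=\frac2N\sum_nn\Big(1-\frac n{2N}\Big)\cot(nh)\cos(n\theta_l)=0,\qquad \psi(\theta_l)=\frac1N\sum_n\cot(nh)\sin(2lnh).$$

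Now use

$$\cot t\,\sin2lt=1+2\sum_{r=1}^{l-1}\cos2rt+\cos2lt$$

and $\sum_n\cos(2rnh)=0$ for $0<r<N$. This gives $\psi(\theta_l)=1$.

The derivative $\psi'$ is a nonzero polynomial in $\cos\theta$ of degree at most $2N-3$. It vanishes at the $N-1$ nodes and, by Rolle's theorem, between any two consecutive nodes. These $2N-3$ zeros are therefore simple, and there are no others in $(0,\pi)$. Since $\psi(0)=0$, the nodes are exactly the local maxima of $\psi$ in $(0,\pi)$. Hence $\psi\le1$. □

## 3 Convergence analysis

We first derive a Fejér inequality under (1.6)-(1.7), then the rates, and finally the two optimality results.

### 3.1 Global convergence

**Lemma 3.1** *Assume (1.6)-(1.7) and put $\delta=\frac12(1-s/s_m)$. There is a positive definite $H$ on $\Omega^{m+1}$, independent of $A$ and $B$, such that every sequence $\{e^k\}$ satisfies*

$$\tfrac12\|\mathbf e^{k+1}\|_H^2\le\tfrac12\|\mathbf e^k\|_H^2+\langle(Ze)^{k+1},e^{k+1}\rangle-\tfrac\delta2\|e^{k+1}-e^k\|^2.\tag{3.1}$$

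*Moreover, for every $u\in\Omega$,*

$$\|\mathbf u\|_H^2\le\|u\|^2-\langle Kx,y\rangle.\tag{3.2}$$

Proof. By (2.6) and Proposition 2.1(ii), Lemma 2.1 applies to $Z$ with $p=1$. For finitely supported sequences $(e^k)_{k\le0}$ it gives

$$E(e):=\sum_{k\le0}\Big[\langle(Ze)^k,e^k\rangle-\tfrac\delta2\|e^k-e^{k-1}\|^2\Big]\ge\tfrac\delta2\Big(\|e^0\|^2+\sum_{k\le0}\|e^k-e^{k-1}\|^2\Big).$$

For $\mathbf v\in\Omega^{m+1}$ define

$$\tfrac12\|\mathbf v\|_H^2=\inf\{E(e)\mid\mathbf e^0=\mathbf v\}.$$

A quotient of a seminorm induced by a quadratic form satisfies the parallelogram law, so this is a quadratic form in $\mathbf v$. The lower bound on $E$ shows that it is positive definite.

The vector $(Ze)^{k+1}$ depends only on $\mathbf e^k$ and $e^{k+1}$. Take any finitely supported sequence ending in $\mathbf e^k$ and append $e^{k+1}$. The result ends in $\mathbf e^{k+1}$, and $E$ changes by the last two terms of (3.1). Taking the infimum proves (3.1).

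For (3.2), let $e^k=\varphi_ku$, where $\varphi_k$ rises linearly from $0$ to $1$ over $-m-r\le k\le-m$ and equals $1$ afterwards. Then

$$\langle(Ze)^k,e^k\rangle=\varphi_k\big((1-\zeta)\varphi\big)_k\|u\|^2+\varphi_k\big((\zeta Q-P)\varphi\big)_k\langle Kx,y\rangle.$$

Since $a_j=b_j$, we have $\zeta Q-P=(1-\zeta)G$ for a polynomial $G$ of degree at most $m$ with $G(1)=-1$. As $r\to\infty$, it follows that $E(e)\to\frac12\|u\|^2-\frac12\langle Kx,y\rangle$. □

**Theorem 3.1** *Under (1.6)-(1.7), for every problem (1.2), every start and every $u^*\in\Omega^*$,*

$$\|\mathbf u^{k+1}-\mathbf u^*\|_H^2\le\|\mathbf u^k-\mathbf u^*\|_H^2-\delta\|u^{k+1}-u^k\|^2,\tag{3.3}$$

*and $\{u^k\}$ converges to a solution.*

Proof. Apply (3.1) to $e^k=u^k-u^*$ and use (2.2)-(2.3). This gives (3.3). Hence $\{u^k\}$ is bounded and $\sum_k\|u^{k+1}-u^k\|^2<\infty$. By (2.4), any cluster point $u^\infty$ is a solution, and $\mathbf u^k\to\mathbf u^\infty$ along a subsequence. Inequality (3.3) with $u^*=u^\infty$ extends this to the whole sequence. □

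### 3.2 Sublinear rate of convergence

**Theorem 3.2** *Assume (1.6)-(1.7).*

*(i) For (1.2), the sequence $\|\mathbf u^{k+1}-\mathbf u^k\|_H$ is nonincreasing, and the residual satisfies $\|w^k+\mathcal J(u^k)\|^2=o(1/k)$.*

*(ii) For (1.1), let $u^{-m}=\dots=u^0$ and $(x_T,y_T)=\frac1T\sum_{k=1}^Tu^k$. In the original variables, for all $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,*

$$\mathcal L(x_T,y)-\mathcal L(x,y_T)\le\frac1{2T}\Big(\frac{\|x^0-x\|^2}\tau+\frac{\|y^0-y\|^2}\sigma-\langle K(x^0-x),y^0-y\rangle\Big).$$

Proof. (i) Apply (3.1) to $e^k=u^{k+1}-u^k$. Here $(Ze)^{k+1}=w^{k+1}-w^{k+2}$, so the inner product in (3.1) is nonpositive by monotonicity. Thus $\|\mathbf u^{k+1}-\mathbf u^k\|_H^2$ is nonincreasing. It is summable by (3.3), hence $o(1/k)$. Now use (2.4).

(ii) Apply (3.1) to $e^k=u^k-u$. By (2.2) and the remark after (2.3),

$$\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le\tfrac12\|\mathbf u^k-\mathbf u\|_H^2-\tfrac12\|\mathbf u^{k+1}-\mathbf u\|_H^2.$$

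Sum over $0\le k<T$, and use Jensen's inequality and (3.2). □

The bound in (ii) does not deteriorate as $m$ grows or as (1.7) approaches equality.

### 3.3 Optimality of the stepsize conditions

Fix $\tau,\sigma,L$. We call a choice of weights *Fejér monotone* if, for every $K$ with $\|K\|^2=L$, there is a norm on $\Omega^{m+1}$, independent of $f$ and $g$, in which $\|\mathbf u^k-\mathbf u^*\|$ is nonincreasing for all problems (1.1), all starts and all $u^*\in\Omega^*$. This is the type of guarantee proved for G-AFBA in [2, Lemma 3.2], except that the norm need not be quadratic.

**Theorem 3.3** *If $1/(\tau\sigma)<\iota_mL$, then no weights of memory $m$ are Fejér monotone.*

Proof. We have $s>s_m$. Over the $N$-th roots of unity, $C$ has average $1$ and $|1-\zeta|$ has average $s_m$. Hence $s|C(\zeta_0)|>|1-\zeta_0|$ for some $\zeta_0\in\mathbb T$. By continuity we may assume $\zeta_0\ne1$.

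For $p,q\in\mathbb C$ put

$$\gamma_1=-\operatorname{Re}\big[((1-\zeta_0)p+s\zeta_0Q(\zeta_0)q)\bar p\big],\qquad\gamma_2=-\operatorname{Re}\big[((1-\zeta_0)q-sP(\zeta_0)p)\bar q\big].$$

By (2.6), we can choose $p,q$ of modulus one such that

$$\gamma_1+\gamma_2=|1-\zeta_0|\big(s|C(\zeta_0)|-|1-\zeta_0|\big)>0.$$

Choose real $p_0,q_0$ with $sp_0q_0=(\gamma_1-\gamma_2)/2$.

Take $\mathcal X=\mathcal Y=\mathbb C\times\mathbb R\cong\mathbb R^3$ and $K=sI$. For $0<r\le1$ let

$$x^k=r^{-k}(\zeta_0^{-k}p,\ p_0),\qquad y^k=r^{-k}(\zeta_0^{-k}q,\ q_0),\qquad(\xi^k,\eta^k)=-(Zu)^k.$$

The numbers $r^{2k}\langle\xi^k,x^k\rangle$ and $r^{2k}\langle\eta^k,y^k\rangle$ are independent of $k$ and continuous in $r$. At $r=1$ both equal $(\gamma_1+\gamma_2)/2$. Fix $r<1$ for which both are positive.

For a given $k$, let

$$f=\max\{0,\langle\xi^{k+1},\cdot\rangle\},\qquad g=\max\{0,\langle\eta^{k+1},\cdot\rangle\}.$$

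Then $\xi^{k+1}\in\partial f(x^{k+1})$, $\eta^{k+1}\in\partial g(y^{k+1})$, and $0$ is a saddle point. So $\mathbf u^k\mapsto\mathbf u^{k+1}$ is a step of M-PDHG for this problem. Fejér monotonicity would give $\|\mathbf u^{k+1}\|\le\|\mathbf u^k\|$ for every $k$, in one fixed norm. This is impossible because $\{u^k\}$ is unbounded. □

The next theorem makes no assumption on the memory or on how convergence is proved.

**Theorem 3.4** *Weights of finite memory for which M-PDHG converges on every problem (1.2) with $\|K\|^2=L$, from every start, exist if and only if*

$$\tau\sigma L<16/\pi^2.$$

*If $\tau\sigma L\ge16/\pi^2$, then for any weights there are strongly monotone linear operators $A,B$ on $\mathbb R^2$ and a start from which the iterates grow geometrically.*

Proof. Sufficiency follows from Theorem 3.1 and $s_m\to4/\pi$.

For necessity, fix the weights and put $F=\zeta PQ$. Take $\mathcal X=\mathcal Y=\mathbb C$ and $K=sI$. Suppose first that some $\zeta_0\in\mathbb D$ satisfies

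$$s\big|\operatorname{Im}\sqrt{F(\zeta_0)}\big|>1-\operatorname{Re}\zeta_0.$$

Then $\zeta_0\ne0$. Let $\gamma$ be the square root of $-s^2F(\zeta_0)$ with positive real part, and put $\kappa=\gamma-1+\zeta_0$. We have $\operatorname{Re}\kappa>0$, so multiplication by $\kappa$ is strongly monotone. Also,

$$\det\big(Z(\zeta_0)+\kappa I\big)=\gamma^2+s^2F(\zeta_0)=0.\tag{3.4}$$

If $u\neq0$ lies in the kernel, then $u^k=\zeta_0^{-k}u$ satisfies (2.1) with $A=B=\kappa I$ and grows geometrically.

If there is no such $\zeta_0$, then by continuity

$$s\big|\operatorname{Im}\sqrt F\big|\le1-\operatorname{Re}\zeta=\tfrac12|1-\zeta|^2\quad\text{on }\mathbb T.\tag{3.5}$$

It remains to show that (3.5) forces $s<4/\pi$.

Let $\mathcal B$ be the finite Blaschke product formed with the zeros of $PQ$ in $\mathbb D$, normalized by $\mathcal B(1)=1$. The polynomial $PQ/\mathcal B$ has no zero in $\mathbb D$ and equals $1$ at $1$. It therefore has a square root $O$ that is analytic in $\mathbb D$ and near $1$, continuous on $\overline{\mathbb D}$, and satisfies $O(1)=1$. Since $F=\zeta\mathcal BO^2$, on $\mathbb T$ we have

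$$|\zeta\mathcal BO-\overline O|^2=2|F|-2\operatorname{Re}F=4\big|\operatorname{Im}\sqrt F\big|^2\le|1-\zeta|^4/s^2.$$

Consider on $\mathbb T$ the function

$$D:=\frac{\zeta\mathcal BO-\overline O}{\zeta-1}=\frac{\zeta\mathcal BO-1}{\zeta-1}+\overline{\Big(\frac{\zeta(O-1)}{\zeta-1}\Big)}.$$

The two quotients on the right are analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Their values at $0$ are $1$ and $0$, so $D$ has mean $1$. On the other hand, $|D|\le|1-\zeta|/s$. Taking means gives $1\le4/(\pi s)$.

Equality would force $D=|1-\zeta|/s$ on $\mathbb T$. This is impossible, since $D$ is smooth at $\zeta=1$ and $|1-\zeta|$ is not. Hence $s<4/\pi$. □

## 4 Connections between (1.5) and other related methods

- **Case 1 (The Chambolle-Pock method).** The scheme (1.3) is M-PDHG with $m=1$, $a_1=\alpha$ and $b_1=0$. For any weights, (3.5) near $\zeta=1$ forces $F'(1)=0$, that is,
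$$\textstyle\sum_j(a_j+b_j)=1.\tag{4.1}$$
So only $\alpha=1$ can work for all monotone inclusions. Then $F(-1)=-3$, and (3.5) recovers the bound $s^2\le4/3$. Since $4/3>s_1^2=1$, the results of [11, 13] show that convergence on (1.1) can persist after Fejér monotonicity is lost.

- **Case 2 (G-AFBA).** Eliminating the corrected variables from the proximal centres in (1.4) gives
$$\bar x^{k+1}=\operatorname{prox}_{\tau f}(\bar x^k-\tau K^\top\hat y^k),\qquad\bar y^{k+1}=\operatorname{prox}_{\sigma g}(\bar y^k+\sigma K\hat x^{k+1}),$$
where
$$\begin{aligned}\hat y^k&=y^k+(1-\alpha)\mu(\bar y^k-y^{k-1}),\\ \hat x^{k+1}&=\bar x^{k+1}+\alpha(\bar x^{k+1}-x^k)+(1-\alpha)(1-\mu)(\bar x^k-x^{k-1}).\end{aligned}$$
Thus $\tau$ and $\sigma$ have the same meaning in (1.4) and (1.5), and the three weights of G-AFBA add up to one, as in (4.1). The difference is that here $\hat y^k$ in general depends on the primal iterates, and $\hat x^{k+1}$ on the dual ones. For $\alpha=1$ and for $(\alpha,\mu)=(0,1)$ this dependence disappears, and G-AFBA is M-PDHG with $m=1$.

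## 5 More extensions

Both extensions use inequalities between different iterates, in addition to (2.3). We begin with a criterion that serves for both.

Fix $u\in\Omega$. In this section let

$$e^k=u^k-u,\quad d^k=w^k+\mathcal J(u)\quad(k\ge1),\qquad e^k=d^k=0\quad(k\le0).$$

By (2.2), $Ze+d=\varepsilon$, where $\varepsilon^k=0$ unless $1\le k\le m+1$, and $\|\varepsilon^k\|\le c\|\mathbf u^0-\mathbf u\|$. The two components of $e$ and $d$ are denoted by $e_x,e_y$ and $d_x,d_y$.

**Lemma 5.1** *Let $U=\operatorname{diag}(U_1I,U_2I)$ and $W=\operatorname{diag}(W_1I,W_2I)$. Here $U_1,U_2$ are real polynomials, and $W_1,W_2$ are real rational functions without zeros or poles in $\overline{\mathbb D}$. Assume:*

*(a) $Y=UZW^{-1}$ satisfies the hypothesis of Lemma 2.1 with $p=2$;*

*(b) $\sum_{k\le T}\langle(Ud)^k,(We)^k\rangle\ge0$ for every $T$, every start and every $u\in\Omega^*$.*

*Then $\{u^k\}$ converges to a solution from every start.*

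Proof. Put $\tilde e=We$, so that $Y\tilde e+Ud=U\varepsilon$. Pair this equation with $\tilde e$ and apply Lemma 2.1:

$$\delta\Big(\|\tilde e^T\|^2+\sum_{k\le T}\|((1-\zeta)^2\tilde e)^k\|^2\Big)+\sum_{k\le T}\langle(Ud)^k,\tilde e^k\rangle\le\sum_{k\le T}\langle(U\varepsilon)^k,\tilde e^k\rangle.\tag{5.1}$$

Let $u\in\Omega^*$. Only a fixed number of initial terms on the right are nonzero. Resolvents are nonexpansive and $\mathbf u$ is a fixed point of the iteration, so their sum is at most $c\|\mathbf u^0-\mathbf u\|^2$. The coefficients of $W^{-1}$ are absolutely summable. Hence (b) gives

$$\sup_k\|u^k-u\|\le c\|\mathbf u^0-\mathbf u\|,\qquad u^{k+1}-2u^k+u^{k-1}\to0,\tag{5.2}$$

with $c$ independent of the start and of $u$.

For each fixed integer $r\geq 1$ we now have $r(u^{k+1}-u^k)=u^{k+r}-u^k+o(1)$. Boundedness then implies $u^{k+1}-u^k\to0$. So any cluster point $u^\infty$ is a solution, and $\mathbf u^{k_j}\to\mathbf u^\infty$ along a subsequence. Applying (5.2) to the iteration restarted at $k_j$ shows that $u^k\to u^\infty$. □

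### 5.1 Extension to one-sided extrapolation

**Theorem 5.1** *Let $P_m$ be the polynomial $P$ associated with the weights (1.6). Consider M-PDHG of memory $2m$ with $P=P_m^2$ and $Q=1$. Under (1.7), it converges on every problem (1.2) from every start.*

Proof. Write $P_m=p_0-\sum_{j=1}^mp_j\zeta^j$, where $p_0=1+a_1$ and $p_j=a_j-a_{j+1}$. Set $p_j=a_j=0$ for $j>m$. By Proposition 2.1(i), the $p_j$ with $j\ge1$ are nonnegative and nonincreasing, and their sum is $a_1=p_0-1$. In particular, $P_m$ has no zero in $\overline{\mathbb D}$.

Take $U=W=\operatorname{diag}(P_mI,I)$. Then $UZW^{-1}$ is the operator $Z$ of the two-sided method (1.6). Thus (a) follows from (2.6), Proposition 2.1(ii) and $|1-\zeta|^2\ge|1-\zeta|^4/4$.

The dual part of (b) is nonnegative by monotonicity of $B$. The primal part equals $\sum_{i,j=1}^T\Gamma_{ij}\langle d_x^i,e_x^j\rangle$, where $\Gamma=\Pi^\top\Pi$ and $\Pi$ is the $T\times T$ lower triangular Toeplitz matrix of $P_m$. For $l\ge1$,

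$$\Gamma_{i,i+l}\le-p_0p_l+\sum_{j\ge1}p_jp_{j+l}\le-p_l\le0.$$

The entries $(\Pi\mathbf1)_i=1+a_i$ are positive and nonincreasing, so $(\Gamma\mathbf1)_i\ge1+a_i>0$. Therefore

$$\sum_{i,j}\Gamma_{ij}\langle d_x^i,e_x^j\rangle=\sum_i(\Gamma\mathbf1)_i\langle d_x^i,e_x^i\rangle+\sum_{i<j}|\Gamma_{ij}|\,\langle\xi^i-\xi^j,x^i-x^j\rangle\ge0,$$

by monotonicity of $A$. Lemma 5.1 completes the proof. □

### 5.2 Extension to larger stepsizes for convex problems

From now on we consider only (1.1). Define

$$M(\zeta)=\frac{5-\zeta}{3+\zeta},\qquad R(\zeta):=2\operatorname{Re}\big[(1-\zeta)M\big]=\frac{3|1-\zeta|^4}{|3+\zeta|^2}\quad(\zeta\in\mathbb T).$$

**Lemma 5.2** *Suppose that $Q=P$ and that, for some $\vartheta<1$,*

$$s\,\big|\zeta MP-\overline{MP}\big|\le\vartheta R\quad\text{on }\mathbb T.\tag{5.3}$$

*Then, on every problem (1.1) and from every start, $\{u^k\}$ converges to a saddle point. Moreover, the averages $(x_T,y_T)=\frac1T\sum_{k=1}^Tu^k$ satisfy*

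$$\mathcal L(x_T,y)-\mathcal L(x,y_T)\le\frac{c\,(1+\|u\|^2)}T\qquad\forall u\in\operatorname{dom}f\times\operatorname{dom}g,\tag{5.4}$$

*where $c$ does not depend on $u$ or $T$.*

Proof. We apply Lemma 5.1 with the same scalar filters in both blocks:

$$U=1-\tfrac45\zeta,\qquad W=U/M=\sum_{i\ge0}\nu_i\zeta^i.$$

The coefficients are

$$\nu_0=\tfrac35,\qquad\nu_1=-\tfrac4{25},\qquad\nu_i=-\tfrac{24}{125}\,5^{2-i}\quad(i\ge2),$$

and we set $\nu_i=0$ for $i<0$. Then $Y=MZ$. As in (2.6),

$$\operatorname{Re}\langle Yu,u\rangle\ge\tfrac12\big(R-s|\zeta MP-\overline{MP}|\big)\|u\|^2\ge\tfrac3{32}(1-\vartheta)|1-\zeta|^4\|u\|^2.$$

This proves (a).

The sum in (b) equals $\sum_{i,j=1}^T\Gamma_{ij}\langle d^i,e^j\rangle$, where

$$\Gamma_{ij}=\nu_{i-j}-\tfrac45\nu_{i+1-j}\quad(i<T),\qquad\Gamma_{Tj}=\nu_{T-j}.$$

All off-diagonal entries are nonpositive. The only close case is $\nu_1-\frac45\nu_2=-\frac4{625}$.

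The partial sums $\Sigma_i=\nu_0+\dots+\nu_{i-1}$ decrease geometrically to $1/5$. The row sums of $\Gamma$ are $\Sigma_i-\frac45\Sigma_{i+1}$ for $i<T$ and $\Sigma_T$ for $i=T$, so they are positive. The column sums are $\omega_j=\frac15\Sigma_{T+1-j}$, with an extra $\frac45\nu_0$ when $j=1$. Hence

$$\omega_j\ge\tfrac1{25},\qquad\sum_{j=1}^T\big(\omega_j-\tfrac1{25}\big)\le c.\tag{5.5}$$

For $u\in\operatorname{dom}f\times\operatorname{dom}g$, define the convex function

$$\ell(x',y')=\mathcal L(x',y)-\mathcal L(x,y'),$$

and put $\ell_j=\ell(u^j)$. We have $\ell(u)=0$ and $d^i\in\partial\ell(u^i)$. Therefore

$$\sum_j\Gamma_{ij}\langle d^i,e^j\rangle=(\Gamma\mathbf1)_i\langle d^i,u^i-u\rangle+\sum_{j\ne i}|\Gamma_{ij}|\,\langle d^i,u^i-u^j\rangle\ge\sum_j\Gamma_{ij}\ell_j.$$

Summing over $i$ gives

$$\sum_{k\le T}\langle(Ud)^k,(We)^k\rangle\ge\sum_{j=1}^T\omega_j\ell_j.\tag{5.6}$$

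If $u\in\Omega^*$, then $\ell_j\ge0$. So (b) holds and the iterates converge.

For general $u$, (5.1) and (5.6) give $\sum_j\omega_j\ell_j\le c(1+\|u\|^2)$. The sequences $u^j$ and $w^j$ are bounded, and hence so is $f(x^j)+g(y^j)$ for $j\ge1$. With $\bar\ell=\frac1T\sum_j\ell_j$, it follows that $|\ell_j-\bar\ell|\le c(1+\|u\|)$. By (5.5),

$$\Big(\sum_j\omega_j\Big)\bar\ell=\sum_j\omega_j\ell_j-\sum_j\big(\omega_j-\tfrac1{25}\big)(\ell_j-\bar\ell)\le c(1+\|u\|^2).$$

Since $\sum_j\omega_j\ge T/25$, Jensen's inequality gives (5.4). □

**Theorem 5.2** *In each of the following cases, M-PDHG converges on every problem (1.1) from every start, and (5.4) holds.*

*(i) $\tau\sigma L\le3$, $m=4$, and $(a_j)=(b_j)=\frac1{128}(5,-3,-1,-1)$.*

*(ii) $\tau\sigma L<s_\star^2$, where*

$$s_\star=\frac{16}{3\sqrt3}-\frac4\pi,\qquad s_\star^2\approx3.2615,$$

*and $a_j=b_j$ are suitable weights of finite memory, depending only on $\tau\sigma L$.*

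Proof. We verify (5.3). Write $\zeta=e^{2i\theta}$ and $S=\sin\theta$, with $0\le\theta\le\pi$.

(i) Here $128P=133-8\zeta+2\zeta^2+\zeta^4$, and $|3+\zeta|^2M=14-3\zeta+5\bar\zeta$. Multiplying out,

$$\begin{aligned}128\,|3+\zeta|^2\operatorname{Im}(e^{i\theta}MP)&=1157\sin\theta-501\sin3\theta+52\sin5\theta-\sin7\theta+14\sin9\theta-3\sin11\theta\\&=128\,S^4\phi(S),\end{aligned}$$

where

$$\phi(S)=24S+\tfrac72S^3-38S^5+24S^7\ge0\quad\text{on }[0,1].$$

Since $|3+\zeta|^2R=48S^4$, we obtain $|\zeta MP-\overline{MP}|=R\,\phi(S)/24$.

With $t=S^2$, the derivative of $\phi$ is $24+\frac{21}2t-190t^2+168t^3$. This cubic has one negative root, one root in $(0.55,0.56)$ and one root in $(0.56,1)$. So $\phi$ has exactly one interior local maximum. On $[0.55,0.56]$ the factor $\phi/S$ decreases in $t$ from the value $18.423$. The local maximum is thus at most $18.423\sqrt{0.56}<13.8$. Also $\phi(1)=13.5$. Hence (5.3) holds for $s\le\sqrt3$, because $13.8\sqrt3/24<1$.

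(ii) The mean of $R/|1-\zeta|$ is

$$\frac6\pi\int_0^\pi\frac{\sin^3\theta}{1+3\cos^2\theta}\,d\theta=s_\star.$$

Let $C_n$ be the function $C$ for the weights (1.6) of memory $n$. By Proposition 2.1(ii), $0\le s_nC_n\le|1-\zeta|$. The mean of $s_nC_n$ is $s_n\to4/\pi$, so $s_nC_n\to|1-\zeta|$ in $L^1(\mathbb T)$. The function $R/|1-\zeta|^2$ is bounded. Hence the mean $s'$ of

$$\Theta=s_nC_n\,R/|1-\zeta|^2$$

tends to $s_\star$ as $n\to\infty$. Fix $n$ with $s'>s$.

The function $\Theta$ is rational, real and even on $\mathbb T$, so

$$\Theta/s'=1-\sum_{j\ge1}\alpha_j(\zeta^j+\zeta^{-j})$$

with real $\alpha_j=\mathcal O(3^{-j})$. Put $G=1+(1-\zeta)\sum_j\alpha_j\zeta^{j-1}$. As in (2.5),

$$|\zeta G-\overline G|=|1-\zeta|\,\Theta/s'\le R/s'.$$

Thus $G/M$ satisfies (5.3) in place of $P$, with $\vartheta=s/s'$. It is analytic in $|\zeta|<3$ and equals $1$ at $1$.

Finally, write $G/M=P_0+(1-\zeta)^4G_0$, where $P_0$ is the cubic Taylor polynomial of $G/M$ at $1$. Replace $G_0$ by a Taylor polynomial at $0$ of high degree, and call the result $P$. The left-hand side of (5.3) changes by an arbitrarily small multiple of $|1-\zeta|^4\le\frac{16}3R$. So (5.3) holds for the real polynomial $P$, with a slightly larger $\vartheta<1$. □

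When $\tau\sigma L\ge16/\pi^2$, Theorems 3.3 and 3.4 show that these weights are not Fejér monotone and diverge on some monotone inclusion. The gain is therefore due to convexity. It is nevertheless limited.

**Theorem 5.3** *There is a number $t_0<4$ with the following property. If $\tau\sigma L>t_0$, then for any weights of finite memory, M-PDHG has unbounded iterates on some problem (1.1) with $\|K\|^2=L$, from some start.*

Proof. Suppose that the iterates are always bounded, and let $F=\zeta PQ$. Take $f=g=0$ and $K=\operatorname{diag}(s',s)$ with $0<s'\le s$. A zero of $(1-\zeta)^2+s'^2F$ in $\mathbb D$ would give a geometrically growing solution. Hence $1+s^2F/(1-\zeta)^2$ omits $(-\infty,0]$ on $\mathbb D$.

Let $\Phi$ be its principal square root. Then $\operatorname{Re}\Phi>0$, $\Phi(0)=1$, and $(1-r)\Phi(r)\to s$ as $r\uparrow1$. The probability measure in the Herglotz representation of $\Phi$ therefore has mass $s/2$ at $1$. Consequently $s\le2$ and

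$$\Big|\Phi(\zeta)-\frac{1+\zeta}{1-\zeta}\Big|\le(2-s)\frac{1+|\zeta|}{1-|\zeta|}.$$

Fix $\zeta_0=0.9e^{2\pi i/3}$. Since $s^2F=(1-\zeta)^2(\Phi^2-1)$, the value $s^2F(\zeta_0)$ tends to $4\zeta_0$ as $s\to2$, uniformly in the weights. The number $\kappa=\sqrt{-s^2F(\zeta_0)}-1+\zeta_0$ then tends to

$$2\sqrt{0.9}\,e^{-i\pi/6}-1+\zeta_0\approx0.193-0.169i.$$

So there is an absolute constant $t_0<4$ such that $s^2>t_0$ implies $|\operatorname{Im}\kappa|<\sqrt3\operatorname{Re}\kappa$.

Assume this. By (3.4), for $K=sI$ on $\mathbb C$ there is an unbounded sequence $u^k=\zeta_0^{-k}u$, $k\in\mathbb Z$, with $-(Zu)^k=\kappa u^k$. We show that it is generated by a convex problem. Let

$$f(x)=\sup_{k\in\mathbb Z}\Big\{\langle\kappa x^k,x\rangle-\tfrac12\operatorname{Re}\kappa\,|x^k|^2\Big\},$$

with the real inner product of $\mathbb C\cong\mathbb R^2$. This function is finite and convex. Since $x^k\to0$ as $k\to-\infty$, we have $f\ge0=f(0)$. At $x=x^j$, the $k$-th term of the supremum equals

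$$\tfrac12\operatorname{Re}\kappa\,\big(|x^j|^2-|x^j-x^k|^2\big)+\operatorname{Im}\kappa\,\langle ix^k,x^j\rangle.$$

The points $x^k$ lie on three rays at mutual angles $2\pi/3$. For points on the same ray the last inner product vanishes. Otherwise,

$$|\langle ix^k,x^j\rangle|=\tfrac{\sqrt3}2|x^j||x^k|\le\tfrac1{2\sqrt3}|x^j-x^k|^2.$$

In both cases the $k$-th term is at most the $j$-th. Hence $\kappa x^j\in\partial f(x^j)$.

Define $g$ from $\{y^k\}$ in the same way. Then $0$ is a saddle point, and $\{u^k\}$ is an unbounded orbit of M-PDHG. This contradiction completes the proof. □

For non-crossing extrapolation, the supremum of the admissible values of $\tau\sigma L$ is thus exactly $16/\pi^2$ for monotone inclusions, and it lies in $[s_\star^2,4)$ for convex-concave problems. We have not determined the second value, and we do not claim that the multiplier $M$ is the best possible. Our results concern guaranteed convergence; we have not compared the methods numerically.
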